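\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\p}{\mathsf{p}}
\newcommand{\e}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Worst-Case Capacity of the Write Channel\\ with Many Independent States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the binary write channel $Y_i=X_{i-Z_i}$ with states in $\{0,\dots,K-1\}$, a repetition code stores $1/K$ bit per island. We determine how far this rate can be improved, for large $K$, when the states are i.i.d.\ with a known distribution. The least capacity over all state distributions is $(c_K+o(1))(\ln K)^2/K$ nats with $1/8\le c_K\le1/\pi$. If the medium is read through a fixed noisy binary symmetric channel, or a fixed Gaussian partial response channel with nonzero DC gain, the least capacity is $(\ln K-\ln\ln K)^2/(8K)+O(\ln K/K)$ nats, and Dolph--Chebyshev weights attain it to this accuracy. Uniform states are far from the worst case. They give a write channel of capacity $\Theta(K^{-2/3})$, an order that first-order Markov inputs achieve and i.i.d.\ inputs do not.
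\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} bit-patterned media recording, an island may end up holding a bit that was meant for another island. Iyengar, Siegel and Wolf \cite{isw} described such errors by the write channel $Y_i=X_{i-Z_i}$, where the state $Z_i$ is an offset unknown to the encoder and the decoder. They studied binary i.i.d.\ states, binary Markov states, and $K$-ary Markov states that move by at most one step at a time. Two of their arguments apply to any state process on $\{0,\dots,K-1\}$. Repeating each bit $K$ times achieves $1/K$ bit per island, and revealing the states to the decoder gives an upper bound, the genie-erasure capacity. They left the cascade with a partial response readback channel for future work.

Much is known about binary states. With i.i.d.\ states the channel is the Ising channel \cite{bb} or its generalization \cite{sr}. Markov states were studied further in \cite{mbk,na}, and additional bit flips in \cite{nyrh}. Large state spaces appear in \cite{isw16}, where the state is a random walk that models deletions and replications. Here we take $K$-ary \emph{i.i.d.} states. This extends the Bernoulli state channel of \cite{isw}, and for $K>2$ it differs from the Markov state channel of that paper. We know of no earlier bounds for it beyond the two just mentioned, which differ by a factor of order $K$. The closest work in spirit is that of Khanna and Sudan \cite{ks}, in whose model input pulses are delayed and superposed. They showed that, as time is divided more finely, the information per delay window is unbounded when delays and noise are random, whereas adversarial delays can keep it bounded. Also related is the noisy permutation channel \cite{makur}, on which a shuffled binary block of length $K$ carries about $\frac12\ln K$ nats.

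We show that, for large $K$, \emph{every} i.i.d.\ state distribution allows the rate $1/K$ to be improved by a factor of order $(\ln K)^2$, and we construct distributions that allow no more. For the cascade with a noisy readback channel we find the leading constant, $1/8$, and the second-order term. For the write channel alone we place the constant between $1/8$ and $1/\pi$ but do not determine it. The results are asymptotic and are not intended as numerical bounds for small $K$.

Section \ref{sec_model} defines the channels. Section \ref{sec_bounds} bounds the capacity for an arbitrary state distribution. Section \ref{sec_unif} treats uniform states and compares i.i.d.\ and Markov inputs. Section \ref{sec_worst} finds the worst-case capacity, and Section \ref{sec_conc} concludes.

\section{Write Channel Model}\label{sec_model}
\subsection{Notation}
Information is measured in nats unless bits are specified. We write $h(\cdot)$ for differential entropy, $h_b(\cdot)$ for the binary entropy function, $\overline a=1-a$, $a^+=\max\{a,0\}$ and $\ln^+a=(\ln a)^+$. For a real sequence $q=(q_0,\dots,q_d)$ and $\e,c>0$, let
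\begin{equation}\label{eq_def}
\hat q(f)=\sum_zq_ze^{-2\pi\im fz},\qquad
J_q(\e)=\int_{-1/2}^{1/2}\ln^+\frac{|\hat q(f)|}{\e}\,df,\qquad
\Phi_q(c)=\inf_{\e>0}\big\{J_q(\e)+c\,\e^2\big\}.
\end{equation}

\subsection{Model}
The channel $W(\p)$ has inputs and outputs in $\{0,1\}$, related by
\[
Y_i=X_{i-Z_i}.
\]
The states are i.i.d.\ with distribution $\p=(\p_0,\dots,\p_{K-1})$ and are independent of the input. The code may depend on $\p$. The pre-existing bits $X_i$, $i\le0$, do not affect any rate. Given the input $x$, the outputs are independent, with
\begin{equation}\label{eq_m}
\mathbb P\{Y_i=1\mid x\}=m_i\triangleq\sum_z\p_zx_{i-z}.
\end{equation}
The channel has finite input memory, so its capacity is $C(\p)=\lim_n\frac1n\max I(X_1^n;Y_1^n)$ \cite{gal}.

An input bit is written nowhere with probability $\prod_z\overline{\p}_z$. The two arguments of \cite{isw} therefore give
\begin{equation}\label{eq_old}
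\frac{\ln2}{K}\le C(\p)\le1-\prod_z\overline{\p}_z ,
\end{equation}
and the right side is never below $1-1/e$. The left side cannot be improved without an assumption on the state process, because the sequence $Z_i=i\bmod K$ passes only one input bit in $K$. For the same reason, the zero-error capacity of $W(\p)$ is exactly $1/K$ bit when all $\p_z$ are positive.

\subsection{Readback}
By a \emph{noisy readback channel} from $Y$ to $V$ we mean one of the following.
\begin{enumerate}
\item A partial response channel $V_i=\sum_{l=0}^{\nu}g_lY_{i-l}+N_i$, with i.i.d.\ zero-mean Gaussian noise of variance $s^2>0$ and with $\sum_lg_l\ne0$. We scale it so that $\sum_lg_l=1$.
\item A binary symmetric channel (BSC) with crossover probability $\delta\in(0,\frac12)$. We subtract $\delta$ from its output, divide by $1-2\delta$, and put $\nu=0$, $g_0=1$, $s^2=\delta\overline\delta/(1-2\delta)^2$.
\end{enumerate}
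\emph{Noiseless readback} is the case $V=Y$, with $\nu=0$, $g_0=1$, $s=0$. The capacity of the cascade is $C^V(\p)=\lim_n\frac1n\max I(X_1^n;V_1^n)$. The readback channel is fixed as $K$ grows, and implied constants may depend on it but not on $\p$.

As in \cite{hm}, we may take the indices of $X$ and $Y$ modulo $n$. This changes only $V_1^{K+\nu-1}$, which is a function of at most $K+2\nu$ bits and of independent noise. The mutual information thus changes by at most $(K+2\nu)\ln2$. Let $G$ be the circulant matrix of $g$. We use two properties of the cyclic channel.
\begin{itemize}
\item[(R1)] $\E[V|Y]=GY$ and $\operatorname{Cov}(V|Y)=s^2I$.
\item[(R2)] A noisy readback channel is a degraded version of a memoryless channel whose output distributions $P_0,P_1$ satisfy $\chi^2(P_0\|P_1)=\chi^2(P_1\|P_0)=\kappa<\infty$.
\end{itemize}
For the BSC, (R2) holds with $\kappa=1/s^2$. For the partial response channel, add white Gaussian noise of variance $s_0^2=s^2/\|\hat g\|_\infty^2$ to $Y$, apply $G$, and add Gaussian noise of covariance $s^2I-s_0^2GG^T\succeq0$. This gives (R2) with $\kappa=e^{1/s_0^2}-1$.

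\section{I.i.d.\ State Channel}\label{sec_bounds}
\subsection{Lower bound}
By \eqref{eq_m}, the channel acts on average as a linear filter. We signal in the band where its gain is large. Filtered two-level inputs with Gaussian noise were treated by entropy methods in \cite{owz}, and the volume estimate below is a special case of an inequality of Ball \cite{ball}.

\begin{prop}[Spectral lower bound]\label{prop_lb}
Let $v=\frac12\|\hat g\|_\infty^2+s^2$. With noisy or noiseless readback,
\[
C^V(\p)\ge\Phi_{g*\p}\Big(\frac1{4\pi e^2v}\Big).
\]
\end{prop}
\begin{IEEEproof}
Put $q=g*\p$ and let $Q$ be its circulant matrix. Choose $\e>0$ and a symmetric finite union of intervals $E\subset\mathbb R/\mathbb Z$, of measure $B$, such that
\begin{equation}\label{eq_level}
\{|\hat q|>\e\}\subseteq E\subseteq\{|\hat q|\ge\e\},\qquad \e^2=2\pi e^2vB.
\end{equation}
If $|\hat q|$ is not constant, this is possible because the measure of $\{|\hat q|>\e\}$ decreases continuously from $1$ to $0$. Otherwise $|\hat q|\equiv1$, and we take $\e=1$ and an interval $E$.

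The sines and cosines with frequencies $j/n\in E$ span a subspace of $\mathbb R^n$ of dimension $k=Bn+O(1)$. Let the rows of the $k\times n$ matrix $\Pi$ be an orthonormal basis of it. The projection $\Pi^T\Pi$ is circulant, so every column of $\Pi$ has squared norm $k/n$. By Hadamard's inequality, every $k\times k$ minor satisfies $|\det\Pi_S|\le(k/n)^{k/2}$. By the Cauchy--Binet formula, $\sum_S(\det\Pi_S)^2=1$. The volume of a zonotope is the sum of the absolute values of the minors of its generators \cite{she}, so
\[
\operatorname{vol}\big(\Pi[0,1]^n\big)=\sum_S|\det\Pi_S|\ge(n/k)^{k/2}.
\]
Circulant matrices commute, so $\Pi Q=(\Pi Q\Pi^T)\Pi$. The eigenvalues of $\Pi Q\Pi^T$ are $\hat q(j/n)$, $j/n\in E$. Hence a vector $U$ uniform on $\Pi Q[0,1]^n$ has
\[
h(U)\ge\frac k2\ln\frac nk+\sum_{j/n\in E}\ln|\hat q(j/n)|.
\]

Given $U$, let $\alpha\in[0,1]^n$ be the point of least norm with $\Pi Q\alpha=U$, and draw the bits $X_i$ independently with means $\alpha_i$. The three terms in
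\[
V-Q\alpha=Q(X-\alpha)+G(Y-m)+(V-GY)
\]
are uncorrelated and have mean zero. Since $|\hat\p|\le1$, each of the first two has covariance at most $\frac14\|\hat g\|_\infty^2I$. With (R1), this gives $\E\|\Pi V-U\|^2\le kv$, and therefore $h(U|V)\le\frac k2\ln(2\pi ev)$. Now use $I(X;V)\ge h(U)-h(U|V)$, divide by $n$, and let $n\to\infty$. By \eqref{eq_level},
\[
C^V(\p)\ge\int_E\ln|\hat q|\,df-\frac B2\ln(2\pi evB)=J_q(\e)+\frac B2=J_q(\e)+\frac{\e^2}{4\pi e^2v}.
\]
\end{IEEEproof}

\subsection{Upper bounds}
The genie in \eqref{eq_old} reveals too much. We give the decoder a coarse description of $m$ instead, and account for the information it contains.

\begin{prop}[Spectral upper bound]\label{prop_ub}
With noisy readback, $C^V(\p)\le\Phi_\p(\kappa)$.
\end{prop}
\begin{IEEEproof}
We may replace $V$ by the output $V'$ of the memoryless channel in (R2). Given $X$, its coordinates are independent with distributions $P_{m_i}$, where $P_a=\overline aP_0+aP_1$. Identifying distributions with their densities and using the convexity of $1/x$, we have
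\[
D(P_a\|P_b)\le\chi^2(P_a\|P_b)=(a-b)^2\int\frac{(P_1-P_0)^2}{P_b}\le\kappa(a-b)^2,\qquad a,b\in[0,1].
\]
Let $U$ be $m$ plus independent white Gaussian noise of variance $1/(2\kappa)$, and let $\tilde m=\E[m|U]\in[0,1]^n$. Comparing the output distribution with $\prod_iP_{\tilde m_i}$ gives
\[
I(X;V')\le I(X;U)+I(X;V'|U)\le I(X;U)+\kappa\,\E\|m-\tilde m\|^2 .
\]

By concavity of mutual information, we may assume that the input distribution is invariant under cyclic shifts. Its covariance is then circulant, with eigenvalues $S_j\ge0$ satisfying $\sum_jS_j\le n/4$. Put $t_j=2\kappa|\hat\p(j/n)|^2S_j$. Bound $I(X;U)$ by its value for a Gaussian $m$, and the estimation error by that of the best affine estimator. This yields
\[
I(X;V')\le\frac12\sum_j\Big[\ln(1+t_j)+\frac{t_j}{1+t_j}\Big]
\stackrel{(a)}{\le}\frac12\sum_j\ln(1+et_j)
\stackrel{(b)}{\le}\sum_j\Big[\ln^+\frac{|\hat\p(j/n)|}{\e}+e\kappa\e^2S_j\Big].
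\]
Here $(a)$ uses $e^u\le1+(e-1)u$ on $[0,1]$, and $(b)$ uses $\ln(1+ab)\le\ln^+a+b$. Divide by $n$, let $n\to\infty$, and note that $e/4<1$.
\end{IEEEproof}

\begin{cor}[Capacity up to a constant factor]
Fix a noisy readback channel for which $\hat g$ has no zeros. There are $c_1,c_2>0$ such that $c_1\Phi_\p(1)\le C^V(\p)\le c_2\Phi_\p(1)$ for all $K$ and all $\p$.
\end{cor}
\begin{IEEEproof}
By \eqref{eq_def}, $\Phi_{g*\p}(c)\ge\Phi_\p(c\min|\hat g|^2)$, and $\Phi_\p(c)$ lies between $\Phi_\p(1)$ and $c\,\Phi_\p(1)$. Apply Propositions \ref{prop_lb} and \ref{prop_ub}.
\end{IEEEproof}

Without readback noise, the output is nearly deterministic wherever $m_i$ is close to $0$ or $1$, and the description must be finer there. We use a form of the covering bound of Yang and Barron \cite{yb}.

\begin{prop}[Partition bound]\label{prop_part}
Partition the words $x_{2-K}^n$ into $M$ classes. For each class, let $\rho_i$ be the larger of the oscillations of $\sqrt{m_i}$ and $\sqrt{1-m_i}$ over that class. If $\sum_{i=1}^n\rho_i^2\le\Delta$ for every class, then $C(\p)\le(\ln M+10\Delta)/n$.
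\end{prop}
\begin{IEEEproof}
The outputs are independent given the input, so mutual information is subadditive over output blocks. It therefore suffices to show that $I(X_{2-K}^n;Y_1^n)\le\ln M+10\Delta$ for every input distribution. Revealing the class costs at most $\ln M$.

Fix a class and an index $i$ with $\rho=\rho_i>0$; the other indices contribute nothing. Let $P$ and $P^\circ$ be the distributions of $Y_i$ given the actual word and given a fixed representative of the class. Put $R(y)=P^\circ(y)+\rho^2$ for $y=0,1$. Then $|P-R|\le2\rho\sqrt{P^\circ}+\rho^2\le\rho\sqrt{5R}$. Using $\ln x\le x-1$,
\[
D\Big(P\,\Big\|\,\frac{R}{1+2\rho^2}\Big)\le2\rho^2+\sum_y\frac{P(P-R)}{R}=\sum_y\frac{(P-R)^2}{R}\le10\rho^2 .
\]
Summing over $i$ bounds the mutual information within each class by $10\Delta$.
\end{IEEEproof}

\section{Uniform State Channel}\label{sec_unif}
In this section $\p_z=1/K$ and the readback is noiseless. For $K=2$ it was observed in \cite{isw} that first-order Markov inputs outperform i.i.d.\ inputs. We show that the ratio of the two rates is unbounded in $K$.

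\subsection{I.i.d.\ input process}
Let the input be i.i.d.\ with mean $\alpha\in(0,1)$. By conditional independence of the outputs, its information rate is at most
\begin{equation}\label{eq_iid}
I(X;Y_i)\le\frac{\operatorname{Var}(m_i)}{\alpha\overline\alpha}=\sum_z\p_z^2=\frac1K\qquad(i\ge K),
\end{equation}
where we again bounded relative entropy by $\chi^2$.

\subsection{First-order Markov input process}
\begin{prop}[Uniform states]
As $K\to\infty$, $C(\p)=\Theta(K^{-2/3})$. A symmetric first-order Markov input achieves this order.
\end{prop}
\begin{IEEEproof}
For the upper bound we use the following case of \cite[Thm.~2.7.5]{vw}. There is an absolute constant $c_0$ such that, for all $n$ and $\eta\in(0,1]$, the nondecreasing sequences in $[0,1]^n$ can be covered by at most $e^{c_0/\eta}$ boxes $\prod_i[l_i,u_i]$ with $\sum_i(u_i-l_i)^2\le n\eta^2$.

Take $n=K$. Then $\sqrt{m_i}$ is the Euclidean norm of $(a_i,b_i)$, where
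\[
a_i^2=\frac1K\sum_{j=1}^ix_j,\qquad b_i^2=\frac1K\sum_{j=i-K+1}^0x_j,\qquad a_i,b_i\ge0.
\]
Both sequences are monotone. Complementing $x$ expresses $\sqrt{1-m_i}$ in the same way. Classify the words by assigning a box to each of these four sequences. Proposition \ref{prop_part} applies with $\ln M\le4c_0/\eta$ and $\Delta=4K\eta^2$, and $\eta=K^{-1/3}$ gives $C(\p)=O(K^{-2/3})$.

For the lower bound, put $\gamma=10^{-4}$, $r=\lfloor\gamma K^{1/3}\rfloor$ and $\beta=\sqrt\gamma\,r/K$, with $K$ large. Use the stationary symmetric Markov input with transition probability $\beta$, and relabel the bits as $\pm1$. The input has spectral density
\[
S(f)=\frac{\beta\overline\beta}{\beta^2+(1-2\beta)\sin^2\pi f}\le\min\Big\{\frac1\beta,\frac{\beta}{2f^2}\Big\},\qquad|f|\le\tfrac12 .
\]
The output is $\p*X$ plus white noise that has variance at most $1$ and is uncorrelated with $X$. On $E=\{f:|f|\le r/K,\ |\sin\pi Kf|\ge\gamma\}$ we have $|\hat\p(f)|\ge\gamma/(\pi r)$, and $E$ omits at most a fraction $\gamma$ of $[-r/K,r/K]$. The filter with response $1/\hat\p$ on $E$ and $0$ elsewhere thus estimates $X_i$ with mean square error at most
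\[
\int_{E^c}S+\int_E|\hat\p|^{-2}\le\frac{\beta K}{r}+\frac{2r\gamma}{K\beta}+\frac{2\pi^2r^3}{K\gamma^2}\le3\sqrt\gamma+2\pi^2\gamma<0.04 .
\]
A sufficiently long finite filter also has error below $0.04$. The sign of its output then differs from $X_i$ with probability below $0.04$. The input bits at multiples of $\ell=\lceil1/\beta\rceil$ form a Markov chain with transition probability in $[0.43,0.5]$. By Fano's inequality, the information rate is at least $(h_b(0.43)-h_b(0.04))/\ell=\Omega(K^{-2/3})$.
\end{IEEEproof}

\section{Worst-Case Capacity}\label{sec_worst}
Let $C_K=\inf_\p C(\p)$ and $C_K^V=\inf_\p C^V(\p)$, where $\p$ ranges over all distributions on $\{0,\dots,K-1\}$. In view of Section \ref{sec_bounds}, we need to know how small $J_\p$ can be.

\subsection{An extremal problem}
The next proof combines two standard facts about analytic functions \cite{koo}: the sub-mean-value property of $\ln|F|$, and its Poisson majorization when $F$ is bounded in a half-plane. The averaging measure is chosen so that the leading constant is sharp.

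\begin{prop}[Least spectral area]\label{prop_ext}
Let $q=(q_0,\dots,q_d)$ be real with $\sum_zq_z=1$. Let $A>0$ and $J=J_q(e^{-A})$. Then $A^2\le2J(d+2J)$. In particular,
\begin{equation}\label{eq_ext}
J_q(e^{-A})\ge\min\Big\{\frac12,\frac{A^2}{2(d+1)}\Big\}.
\end{equation}
\end{prop}
\begin{IEEEproof}
Let $F(w)=e^A\sum_zq_ze^{\im(d/2-z)w}$ and $u(t)=\ln^+|F(t)|$ for real $t$. Then $\ln|F(0)|=A$, the function $u$ has period $2\pi$, and $\int_{-\pi}^\pi u=2\pi J$. The function $F(w)e^{\pm\im dw/2}$ is bounded in the half-plane $\pm\operatorname{Im}w>0$. Hence, for $y\ne0$,
\begin{equation}\label{eq_poi}
\ln|F(x+\im y)|\le\frac d2|y|+\int_{\mathbb R}\frac{|y|\,u(t)}{\pi((x-t)^2+y^2)}\,dt .
\end{equation}
Fix $R>0$. Average \eqref{eq_poi} over $x+\im y=re^{\im\phi}$, where $\phi$ is uniform and, independently, $r=R\cos\theta$ with $\theta$ of density $\cos\theta$ on $(0,\pi/2)$. The left side averages to at least $A$, and $|y|$ averages to $R/2$. The average of the Poisson kernel over $\phi$ is $\frac1{\pi^2t}\ln\big|\frac{t+r}{t-r}\big|$. Therefore
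\[
A\le\frac{dR}4+\int_{\mathbb R}u(t)k(t)\,dt,\qquad
k(t)=-\frac1{\pi^2t}\int_0^\pi\cos\theta\,\ln\Big|\frac tR-\cos\theta\Big|\,d\theta .
\]

Write $t/R=(\zeta+\zeta^{-1})/2$ with $|\zeta|\le1$. The Fourier expansion
\[
\ln\Big|\frac tR-\cos\theta\Big|=-\ln(2|\zeta|)-2\sum_{l\ge1}\frac{\operatorname{Re}(\zeta^l)}{l}\cos l\theta
\]
gives $k(t)=\operatorname{Re}\zeta/(\pi t)$. If $|t|\le R$, then $\operatorname{Re}\zeta=t/R$. If $|t|>R$, then $|\zeta|\le R/|t|$. In both cases $k(t)\le\frac1\pi\min\{1/R,R/t^2\}$. For $|t|\le\pi$ it follows that
\[
\sum_{l\in\mathbb Z}k(t+2\pi l)\le\frac1{\pi R}+\frac{2R}{\pi^3}\sum_{l\ge1}\frac1{(2l-1)^2}=\frac1{\pi R}+\frac R{4\pi}.
\]
Thus $A\le(d+2J)R/4+2J/R$, and minimizing over $R$ proves the first claim. If $J\le\frac12$, then $d+2J\le d+1$, which gives \eqref{eq_ext}.
\end{IEEEproof}

We next give a distribution that nearly attains \eqref{eq_ext}. Let $d\ge1$, $A>0$ and $\alpha=A/d$. Weight each cyclic binary word of length $d$ by a factor $\cosh\alpha$ for each equal pair of neighbours and $\sinh\alpha$ for each unequal pair. Let $\p^{d,A}$ be the distribution of the number of ones in a word drawn in proportion to its weight. Equivalently, this is the time spent in state $1$ by the symmetric binary Markov state process of \cite{isw}, with transition probability $e^{-\alpha}\sinh\alpha$, conditioned to be back in its initial state after $d$ steps. By \eqref{eq_cheb} below, these probabilities are Dolph's antenna weights \cite{dolph}.

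\begin{prop}[Chebyshev states]\label{prop_cheb}
For $\p=\p^{d,A}$ we have $J_\p(1/\cosh A)\le A^2/(2d)$.
\end{prop}
\begin{IEEEproof}
The transfer matrix
\[
\begin{pmatrix}\cosh\alpha&\sinh\alpha\\ \sinh\alpha&\cosh\alpha\end{pmatrix}
\begin{pmatrix}e^{\im\pi f}&0\\0&e^{-\im\pi f}\end{pmatrix}
\]
has determinant $1$ and trace $2\cosh\alpha\cos\pi f$. The trace of its $d$th power is therefore $2T_d(\cosh\alpha\cos\pi f)$, where $T_d$ is the Chebyshev polynomial. Dividing by the value at $f=0$, we get
\begin{equation}\label{eq_cheb}
|\hat\p(f)|\cosh A=|T_d(\cosh\alpha\cos\pi f)| .
\end{equation}
For $|f|\le\frac12$ this is at most $1$, unless $\cosh\alpha\cos\pi f=\cosh b$ for some $b\in(0,\alpha]$. In that case it equals $\cosh db\le e^{db}$, and
\[
\frac{\pi^2f^2}2\le-\ln\cos\pi f=\int_b^\alpha\tanh t\,dt\le\frac{\alpha^2-b^2}2 .
\]
Hence $J_\p(1/\cosh A)\le d\int_{\mathbb R}\sqrt{(\alpha^2-\pi^2f^2)^+}\,df=d\alpha^2/2$.
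\end{IEEEproof}

\subsection{Noisy readback}
\begin{thm}[Worst-case capacity of the cascade]\label{thm_noisy}
For every fixed noisy readback channel, as $K\to\infty$,
\[
C_K^V=\frac{(\ln K-\ln\ln K)^2}{8K}+O\Big(\frac{\ln K}{K}\Big).
\]
The lower bound also holds for noiseless readback.
\end{thm}
\begin{IEEEproof}
Put $A=\frac12(\ln K-\ln\ln K)$, so that $e^{-2A}=\ln K/K$. Propositions \ref{prop_ub} and \ref{prop_cheb} give
\[
C^V(\p^{K-1,A})\le\frac{A^2}{2(K-1)}+\frac{\kappa}{\cosh^2A}=\frac{A^2}{2K}+O\Big(\frac{\ln K}K\Big).
\]

Now let $\p$ be arbitrary, and let $c$ be the constant in Proposition \ref{prop_lb}. The sequence $q=g*\p$ has $K+\nu$ terms with sum $1$. Take $K$ so large that $A^2\le K$. If $\e\le e^{-A}$, then \eqref{eq_ext} and monotonicity give $J_q(\e)\ge A^2/(2(K+\nu))$. If $\e=e^{t-A}$ with $t>0$, then \eqref{eq_ext} and $((A-t)^+)^2\ge A^2-2At$ give
\[
J_q(\e)+c\,\e^2\ge\frac{A^2}{2(K+\nu)}+\frac{\ln K}{K}\Big(ce^{2t}-\frac t2\Big).
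\]
The last factor is bounded below on $t>0$. Hence $C^V(\p)\ge\Phi_q(c)\ge A^2/(2K)-O(\ln K/K)$, uniformly in $\p$.
\end{IEEEproof}

\subsection{Noiseless readback}
The noise level affects only the error term in Theorem \ref{thm_noisy}. Even so, Proposition \ref{prop_ub} fails for noiseless readback, whatever constant replaces $\kappa$.

To see this, let $k=\lfloor K/2\rfloor$ and $\eta=K^{-1/2}$. Let $\p'$ be $\p^{K-1-k,A}$, with $\cosh A=1/\eta$, shifted to $\{k,\dots,K-1\}$. Let the state be $0$ with probability $\eta$ and be drawn from $\p'$ otherwise. Then $|\hat\p|\le|\hat\p'|+\eta$, so $J_\p(2\eta)\le J_{\p'}(\eta)$. Thus $\Phi_\p(c)=O((\ln K)^2/K)$ for every fixed $c$. On the other hand, $k$ data bits preceded by $K$ zeros pass through a memoryless Z-channel on which a $1$ survives with probability $\eta$. Uniform data convey at least $\frac\eta2\ln2$ nats per use of that channel, so $C(\p)=\Omega(K^{-1/2})$.

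The write channel alone therefore needs a separate construction. Ours uses the $\sinh$ function of Kaiser's window \cite{kai} and the factorization of lossless filter pairs \cite{vai}.

\begin{thm}[Worst-case capacity of the write channel]\label{thm_clean}
As $K\to\infty$,
\[
\Big(\frac18-o(1)\Big)\frac{(\ln K)^2}{K}\le C_K\le\Big(\frac1\pi+o(1)\Big)\frac{(\ln K)^2}{K}.
\]
\end{thm}
\begin{IEEEproof}
The lower bound is part of Theorem \ref{thm_noisy}. We prove the upper bound in four steps, taking $K$ large.

\emph{The state distribution.} Put $a=\frac12\ln K+2\ln\ln K$ and
\[
\psi(t)=\frac{\sinh(a\sqrt{1-t^2})}{\sqrt{1-t^2}},\qquad
w(t)=\frac1\Lambda\,\psi\Big(\frac{2t-K+1}{K}\Big)^2,
\]
where $\Lambda$ is chosen so that $\sum_{z\in\mathbb Z}w(z)=1$. The function $\psi$ is entire of exponential type $a$ and is real on $\mathbb R$. For real $|t|>1$ it equals $\sin(a\sqrt{t^2-1})/\sqrt{t^2-1}$, so that
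\[
t^2\psi(t)^2=\psi(t)^2+(t^2-1)\psi(t)^2\le a^2+1 .
\]
The integers outside $\{0,\dots,K-1\}$ therefore contribute $O(a^2K)$ to $\Lambda$. Since $\psi(t)\ge\sinh(a-1)$ for $|t|\le1/a$, we also have $\Lambda=\Omega(Ke^{2a}/a)$. The $w$-probability of those integers is thus $O(a^3e^{-2a})$, which is at most $1/K$. Let $\p$ be $w$ conditioned on $\{0,\dots,K-1\}$.

\emph{A band-limited approximation.} Let $n=K\lceil\ln K\rceil$ and $n'=n+K-1$. Extend a word $x_{2-K}^n$ with period $n'$, and set
\[
\mu(t)=\sum_{j\in\mathbb Z}x_jw(t-j),\qquad t\in\mathbb R .
\]
The total variation distance between $\p$ and $w$ is at most $1/K$, so
\begin{equation}\label{eq_mu}
|\mu(i)-m_i|\le1/K,\qquad1\le i\le n.
\end{equation}
By the Paley--Wiener theorem, the Fourier transform of $w$ vanishes at frequencies above $f_0=2a/(\pi K)$. Hence $\mu$ is a trigonometric polynomial in $\zeta=e^{2\pi\im t/n'}$ of degree at most $N=\lfloor n'f_0\rfloor$. For the all-ones word, $\mu$ has period $1$, and $f_0<1$ forces $\mu\equiv1$. Since $w\ge0$, it follows that $0\le\mu\le1$ on $\mathbb R$ for every word.

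\emph{Factorization.} By the Fej\'er--Riesz theorem, there are complex polynomials $u_0,u_1$ of degree at most $N$ with $|u_1(\zeta)|^2=\mu$ and $|u_0(\zeta)|^2=1-\mu$. The vector $u=(u_0,u_1)^T$ has norm $1$ on the unit circle. We claim that
\begin{equation}\label{eq_fac}
u(\zeta)=L_{v_N}(\zeta)\cdots L_{v_1}(\zeta)\,v_0,\qquad L_v(\zeta)=I+(\zeta-1)vv^*,
\end{equation}
for some unit vectors $v_0,\dots,v_N\in\mathbb C^2$. The case $N=0$ is immediate. For $N\ge1$, write $u=\sum_lc_l\zeta^l$. The coefficient of $\zeta^N$ in $\|u\|^2=1$ shows that $c_0^*c_N=0$. So there is a unit vector $v$, orthogonal to $c_0$, of which $c_N$ is a multiple. The matrix $L_v$ is unitary on the circle, and $L_v^{-1}u=(I-vv^*)u+\zeta^{-1}vv^*u$ is a polynomial of degree at most $N-1$. Induction proves \eqref{eq_fac}.

\emph{The partition.} Multiplying any $v_l$ by a phase leaves $|u_0|$ and $|u_1|$ unchanged. We may therefore take $v_l=(\cos\theta_l,e^{\im\phi_l}\sin\theta_l)^T$, with angles in $[0,2\pi)$. Fix such angles for each word, and classify the words by quantizing all $2N+2$ angles with step $\eta=1/((N+1)\sqrt K)$. There are at most $(7/\eta)^{2N+2}$ classes.

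Within a class, each $v_l$ varies by at most $2\eta$, and each $L_{v_l}(\zeta)$ by at most $8\eta$ in operator norm. The factors are unitary, so $u(\zeta)$ varies by at most $8(N+1)\eta=8/\sqrt K$. With \eqref{eq_mu} and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, this gives $\rho_i\le10/\sqrt K$. Proposition \ref{prop_part} now yields
\[
C(\p)\le\frac{2N+2}{n}\ln\big(7(N+1)\sqrt K\big)+\frac{1000}{K}.
\]
Here $(2N+2)/n=(1+o(1))\,2\ln K/(\pi K)$. Since $N=O((\ln K)^2)$, the logarithm is $(\frac12+o(1))\ln K$, and the upper bound follows.
\end{IEEEproof}

\section{Conclusions}\label{sec_conc}
The repetition rate of $1/K$ bit is the best guarantee that holds for all $K$-ary state processes. For i.i.d.\ states and large $K$, the best guarantee is larger by a factor of order $(\ln K)^2$, while the genie-erasure bound does not even tend to zero. With a fixed noisy readback channel the worst-case capacity is asymptotic to $(\ln K)^2/(8K)$ nats. For uniform states, first-order Markov inputs are optimal up to a constant factor and exceed the i.i.d.\ bound \eqref{eq_iid} by a factor of order $K^{1/3}$. Two questions remain open: whether $KC_K/(\ln K)^2$ converges and to what value in $[1/8,1/\pi]$, and how to reach these rates with efficient codes.

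\end{document}
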